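# Searching Generalized Nash Equilibria of Weakly Coupled Games: When Is Communication per Player Independent of the Number of Players?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Standard distributed algorithms for general noncooperative games make every player estimate the actions of all $n$ players. This paper determines when that cost can be avoided in weakly coupled convex games with private constraints and a shared linear equation. Weak coupling means that the joint influence of any $k$ opponents on a player's gradient is of order $M_kn^{-k}$, where $(M_k)$ is a fixed log-convex sequence. Error is measured by average regret plus constraint violation, and the players share a random string. We prove that every fixed error level can be reached with a number of bits per player independent of $n$ if and only if $\sum_k M_{k-1}/M_k=\infty$. Under this condition, which covers analytic couplings, polling a bounded number of players suffices on every connected graph, without monotonicity, sparsity, or a common aggregate. When it fails, a small fixed error costs $\Theta(n)$ bits per player in strongly monotone games with bounded multipliers, and $2^{\Theta(n)}$ bits in general. When it holds and the game is strongly monotone and has a multiplier, a polling algorithm with diminishing gain converges to the exact equilibrium at a rate independent of $n$.**

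***Index Terms*—Communication complexity, distributed algorithm, generalized Nash equilibrium (GNE), noncooperative game, quasi-analytic class.**

## I. Introduction

In a game played over a network, the cost of a player may depend on everybody, although the player talks only to its neighbors. The usual remedy is a local estimate of the whole action profile. Lu, Jing, and Wang [1] combined such estimates with projected gradients and a diminishing gain to find a GNE under private and shared constraints. Full estimates also underlie [2]–[5]. Their dimension grows with the number $n$ of players, and [1] closes by asking how communication can be reduced.

Existing reductions rely on special structure. In aggregative games, one common aggregate replaces the profile [5], [6]. In graphical games, a player estimates only those who affect it [7]. Approximation schemes are known for summarization games [8] and anonymous games [9]. For general games, recent quantizers shorten each transmission to logarithmically many bits [10], but every player still reconstructs the entire profile.

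One hypothesis of [1] suggests another route. It requires each player's gradient to be Lipschitz in the opponents' actions with constant $\gamma<2\sqrt{\mu/n}$, where $\mu$ is the strong monotonicity modulus. The order $n^{-1/2}$ is the sensitivity of an average, and an average can be estimated from a sample whose size does not depend on $n$. Can a general game with this sensitivity also be solved from a bounded sample?

Known complexity results do not decide this question. The exponential communication bound of [11] concerns unrestricted games. For two-action games in which an opponent changes a payoff by at most $\lambda$, the query bound of [12] is exponential in $n\lambda/\varepsilon$, so it does not grow when $\lambda=1/n$ and the error $\varepsilon$ is fixed. In that regime, any error above $1/8$ can be reached with logarithmically many queries [13].

We show that the answer depends on smoothness, and we locate the threshold exactly. Suppose that the joint influence of $k$ opponents is of order $M_kn^{-k}$. The decisive condition is

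$$\sum_{k\ge1}M_{k-1}/M_k=\infty, \tag{1}$$

which is the Denjoy–Carleman condition for quasi-analyticity [14]. The contributions are as follows.

1) Under (1), every such convex game can be solved to a fixed average error with a number of bits per link that depends on neither $n$ nor the graph. Monotonicity is not assumed. The main tool is an estimator that recovers a non-aggregative function of all actions from a small poll.
2) If (1) fails, a small fixed error costs $\Theta(n)$ bits per player in strongly monotone games with bounded multipliers, and $2^{\Theta(n)}$ bits without monotonicity. The lower bounds cover all randomized protocols on all connected graphs. The first holds for games satisfying the hypotheses of [1], so those hypotheses alone do not allow sublinear communication.
3) Under (1), strong monotonicity, and the existence of a multiplier, the full estimates can be replaced by polls while keeping exact convergence. The rate is independent of $n$.

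Our algorithms run in discrete time. They use $n$, the sequence $(M_k)$, a spanning tree, and a common random string.

Several techniques are borrowed. Lemma 1 is a summation formula of Carleman's type, proved by Bang's argument [15]. Subsampling the terms of a low-degree polynomial appears in [16], and our variance calculation uses Hoeffding's orthogonal decomposition. Enumerating the values of a small sample comes from [17], [18]. The linear lower bound is an index-problem argument [19]. The exponential one follows the path embeddings of [11], [20] and uses a theorem of [21].

Section II states the problem and the algorithms. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Let $\mathcal V=\{1,\dots,n\}$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. For a profile $x$, put $\|x\|_n^2=n^{-1}\sum_j\|x_j\|^2$. The projection onto a closed convex set $X$ is $P_X$. For $0<\delta\le1$, fix a $\delta$-net $Z_\delta\subset\mathbb B$ with at most $(3/\delta)^m$ points, and let $[u]$ be a nearest net point to $u$. Real numbers are rounded toward zero, and ties are broken in a fixed order.

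The profile $(x_U,z_{-U})$ agrees with $x$ on $U$ and with $z$ elsewhere. For $T\subset\mathcal V$, the mixed difference of $f$ is

$$\Delta_Tf(x,z)=\sum_{U\subset T}(-1)^{|T\setminus U|}f(x_U,z_{-U}).$$

Fix $0<\rho_1\le\rho_2\le\cdots$, and set $M_0=1$ and $M_k=\rho_1\cdots\rho_k$. Then (1) reads $\sum_k1/\rho_k=\infty$. The *analytic case* is $M_k=\kappa^kk!$ with $\kappa>0$, and it satisfies (1). Unless stated otherwise, implied constants depend only on $M=(M_k)$ and $m$.

*Definition 1:* A scalar or vector function $f$ on $\mathbb B^n$ is *$M$-regular* if there are weights $w_j\ge0$ with $\sum_jw_j^2\le1/n$ such that

$$\|\Delta_Tf(x,z)\|\le M_{|T|}\prod_{j\in T}w_j\|x_j-z_j\| \tag{2}$$

for all $x,z\in\mathbb B^n$ and all $T\subset\mathcal V$, including $T=\emptyset$.

For instance, (2) holds with $w_j=1/n$ if, for all $k\ge0$, every mixed derivative in $k$ distinct players has norm at most $M_kn^{-k}$. By the Cauchy–Schwarz inequality, $\sum_jw_j\le1$ and

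$$\|f(x)-f(z)\|\le M_1\|x-z\|_n. \tag{3}$$

### B. Problem Formulation

Player $i$ privately knows a cost $J_i:\mathbb B^n\to\mathbb R$, a compact convex set $X_i\subset\mathbb B$ that incorporates its private constraints, and a function $h_i(u)=c_i^Tu-d_i$ with $\|c_i\|\le1$ and $|d_i|\le1$. Put $X=\prod_iX_i$ and $F_i=\nabla_{x_i}J_i$. The shared constraint is

$$h(x):=\frac1n\sum_ih_i(x_i)=0.$$

*Assumption 1:* Each $J_i$ is continuous, and it is convex and continuously differentiable in $x_i$. Some $x\in X$ satisfies $h(x)=0$.

*Assumption 2:* For each $i$ and $u\in\mathbb B$, the function $x\mapsto F_i(u,x_{-i})$ is $M$-regular, with weights that may depend on $i$ but not on $u$.

*Assumption 3:* The communication graph $\mathcal G$ is undirected and connected.

By (3), Assumption 2 gives the Lipschitz constant $\gamma=M_1/\sqrt n$. It thus extends the scaling of [1] to interactions of every order. We do not require $M_1$ to be small.

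For $x\in X$ and a multiplier $y\in\mathbb R$, define

$$\begin{aligned}r_i(x,y)&=\max_{u\in X_i}\big\{J_i(x)-J_i(u,x_{-i})-y\,c_i^T(x_i-u)\big\},\\ R(x,y)&=|h(x)|+\frac1n\sum_ir_i(x,y).\end{aligned} \tag{4}$$

The regret $r_i\in[0,2+2|y|]$ bounds the gain from any deviation of player $i$ that leaves $h$ unchanged. We call $x\in X$ an *$\varepsilon$-GNE* if $R(x,y)\le\varepsilon$ for some $y$. The equation $R=0$ is the Karush–Kuhn–Tucker system of the variational GNE sought in [1]. From $\|F_i\|\le1$ and (3),

$$|R(x,y)-R(x',y')|\le(2+2M_1+|y|)\|x-x'\|_n+2|y-y'|. \tag{5}$$

The next assumption is used only where stated.

*Assumption 4:* For some $\mu>0$, we have $\sum_i(F_i(x)-F_i(z))^T(x_i-z_i)\ge\mu\|x-z\|^2$ on $X$. There is a pair $(x^*,y^*)$ with $R(x^*,y^*)=0$.

In a *protocol*, each step of a player sends a bit to a named neighbor, waits for the next bit from a named neighbor, or stops with an action. The step is an arbitrary function of the player's data, a common random string, and the bits received so far. Hence the order of moves does not affect the outcome, and timing carries no information. The protocol may depend on $n$, $\mathcal G$, $\varepsilon$, and the class of games. For every game in the class, it must return an $\varepsilon$-GNE with probability at least $2/3$. Its *cost* is the worst-case expected total number of bits, divided by $n$.

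*Problem 1:* Let $\mathcal C(\mathcal G,\varepsilon)$ be the least cost for the games satisfying Assumptions 1 and 2. Fix $\mu\in(0,1/4]$ and $Y\ge0$. Let $\mathcal C_{\rm sm}(\mathcal G,\varepsilon)$ be the least cost for those games that also satisfy Assumption 4 with this $\mu$ and $|y^*|\le Y$. Determine how these costs grow with $n$.

### C. Distributed Algorithms for Searching GNE

Both algorithms use only broadcasts on a rooted spanning tree. To broadcast a word of agreed length, the other players supply zeros, the bitwise OR is passed to the root, and the result is passed back. Each tree link carries two words.

Assume (1). For an integer $N\ge1$, define

$$K=\min\Big\{k:\sum_{l=N+1}^k\frac1{\rho_l}\ge e\Big\},\qquad \tau_j=\frac1e\sum_{l=j+1}^K\frac1{\rho_l},\qquad s_N=(K+\rho_{2K})^2. \tag{6}$$

Then $\tau_0>\tau_1>\dots>\tau_K=0$ and $\tau_N\ge1$. In the analytic case, $K\le e^{e\kappa}(N+1)$ and $s_N=O(N^2)$. Set $\omega_0=1$ and

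$$\omega_k=k!\,\mathrm{vol}\{1\ge\theta_1\ge\dots\ge\theta_k\ge0:\ \theta_j<\tau_j\text{ for all }j\}\in[0,1]. \tag{7}$$

A *poll* of level $N$ and size $s\ge s_N$ is a random set $S$ that contains each player independently with probability $q=\min\{1,s/n\}$. Its estimate of $f(x)$ is

$$\hat f(x)=\sum_{T\subset S,\ |T|<K}\omega_{|T|}\,q^{-|T|}\,\Delta_Tf(x,0). \tag{8}$$

A player who knows $f$ needs only $x_S$ to evaluate (8).

*Algorithm 1 (strongly monotone games):* Start from $x^1\in X$ and $y^1=0$. In round $t$, draw a fresh poll $S$ of level $N_t=\lceil\ln(t+1)\rceil$ and size $s_{N_t}$. Each $j\in S$ broadcasts $x_j^t$ and $h_j(x_j^t)$, both rounded to precision $1/t$. Player $i$ obtains $\hat F_i^t$ by applying (8) to $F_i(x_i^t,\cdot)$ at the rounded profile. Let $\hat h^t$ be the sum of the broadcast values of $h_j$, divided by $qn$. The update is

$$x_i^{t+1}=P_{X_i}\big[x_i^t-\alpha_t(\hat F_i^t-c_iy^t)\big],\qquad y^{t+1}=y^t-\alpha_t\hat h^t, \tag{9}$$

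where $\alpha_t>0$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$. All players compute the same $y^t$. Between rounds, (9) requires player $i$ to keep only $x_i^t$ and $y^t$.

*Algorithm 2 (arbitrary convex games):* Given $\varepsilon\in(0,1)$ and a sufficiently small constant $c>0$, put

$$\lambda=\frac{\varepsilon^2}{64},\quad \delta=c\varepsilon^7,\quad N=\Big\lceil\ln\frac{28}\delta\Big\rceil,\quad s=\max\Big\{s_N,\Big(\frac{28(1+M_1)}\delta\Big)^2\Big\}.$$

Let $Z=Z_\delta$ and $Z_i=\{[u]:u\in X_i\}$. Let $\tilde h_i$ be $h_i$ rounded to multiples of $\delta$, and let $\mathcal Y$ consist of the multiples of $\delta$ in $[-16/\varepsilon,16/\varepsilon]$. The functions

$$f_{iu}(x)=J_i(u,x_{-i})-J_i(0,x_{-i})=\int_0^1u^TF_i(\theta u,x_{-i})\,d\theta$$

are $M$-regular. They are estimated by polls of level $N$ and size $s$, made finite as follows. A poll with more than $16s$ members is replaced by the empty set. Each term of (8) is clipped to $[-16e^{\sqrt s},16e^{\sqrt s}]$ and rounded to a multiple of $\delta/(2(16s+1)^K)$.

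A *survey* of length $L$ consists of $L$ independent such polls. Its estimate is the median of their estimates, and its *committee* is their union. The algorithm has four steps.

1) Draw a survey of length $L_1=\lceil8\ln(|Z|/\delta)\rceil$, with committee $U_1$ and estimates $\tilde f^1$. A *candidate* is a pair $(\sigma,y)\in Z^{U_1}\times\mathcal Y$. Let $W$ be the number of candidates. Each candidate defines a profile $z$ by
$$z_i=\arg\min_{u\in Z_i}\big\{\tilde f^1_{iu}(\sigma)-y\tilde h_i(u)+\lambda\|u\|^2/2\big\}. \tag{10}$$
It also defines $x\in X$, where $x_i$ is a fixed element of $X_i$ with $[x_i]=z_i$.

2) Draw a fresh survey of length $L_2=\lceil8\ln(W|Z|/\delta)\rceil$, with committee $U_2$ and estimates $\tilde f^2$. For each candidate, let $\tilde r_i$ be the smaller of $2+32/\varepsilon$ and
$$\max_{u\in Z_i}\big\{\tilde f^2_{iz_i}(z)-\tilde f^2_{iu}(z)-y(\tilde h_i(z_i)-\tilde h_i(u))\big\}.$$

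3) Draw a list $U_3$ of $L_3=\lceil c^{-1}\varepsilon^{-4}\ln(2W)\rceil$ independent uniform players. The *score* of a candidate is
$$\Big|\frac1{L_3}\sum_{i\in U_3}\tilde h_i(z_i)\Big|+\frac1{L_3}\sum_{i\in U_3}\tilde r_i.$$

4) Each member $i$ of $U_2$ or $U_3$ broadcasts $Z_i$, the values of $\tilde h_i$ on $Z$, and the rounded terms of (8) for $f_{iu}$. Terms are sent for every poll, every $T$, every $u\in Z$, and every assignment in $Z^T$. Each player then finds the candidate of least score and outputs its own action $x_i$ for that candidate.

Only step 4 involves communication. The tables of $U_2$ determine $z_{U_2}$ for every candidate. Together with the tables of $U_3$, they determine every score. Thus all players select the same candidate.

## III. Main Results

*Theorem 1:* Fix $M$ and $m$, and let Assumptions 1–3 hold.

1) Suppose that (1) holds. For every $\varepsilon\in(0,1)$, Algorithm 2 returns an $\varepsilon$-GNE with probability at least $0.7$. Each link carries at most $b(\varepsilon)$ bits, where $b(\varepsilon)$ is independent of $n$, the graph, and the game. In the analytic case, $b(\varepsilon)=\exp(O(\ln^2(2/\varepsilon)))$.
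2) Suppose that (1) fails. There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$,
$$\mathcal C_{\rm sm}(\mathcal G,\varepsilon)=\Theta(n),\qquad \mathcal C(\mathcal G,\varepsilon)=2^{\Theta(n)}$$
as $n\to\infty$, uniformly over connected graphs. The upper constants may depend on $\varepsilon$, $\mu$, and $Y$. Both lower bounds hold without a shared constraint. The first holds for games that also satisfy Assumptions 1 and 2 of [1].

*Theorem 2:* Under (1) and Assumptions 1–4, the iterates $x^t$ of Algorithm 1 converge almost surely to $x^*$. Their weighted averages $\bar x^t=\sum_{k\le t}\alpha_kx^k/\sum_{k\le t}\alpha_k$ satisfy

$$\mathbb E\|\bar x^t-x^*\|_n^2\le\frac{C(1+|y^*|^2)}{\mu\sum_{k\le t}\alpha_k}, \tag{11}$$

where $C$ depends only on $M_1$ and $\sum_k\alpha_k^2$. In round $t$, each link carries $O(s_{N_t}\ln(t+1))$ bits in expectation.

We first analyze the poll.

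*Lemma 1:* For a scalar or vector polynomial $p$, put $\Lambda p=\sum_{k<K}\omega_kp^{(k)}(0)/k!$. If $\|p^{(k)}\|\le M_k$ on $[0,1]$ for $0\le k\le K$, then $\|p(1)-\Lambda p\|\le e^{-N}$.

*Proof:* Set $v_K=0$. For $j<K$ and $\theta\in[0,1]$, set

$$v_j(\theta)=\mathbf 1_{\{\theta<\tau_j\}}\Big(p^{(j)}(0)+\int_0^\theta v_{j+1}\Big).$$

Unfolding the recursion and using (7) gives $v_0(1)=\Lambda p$.

Define $\psi$ on $[0,\tau_0]$ by $\psi(\tau_j)=e^{-j}$, with $\ln\psi$ linear between consecutive nodes. On $(\tau_l,\tau_{l-1})$ we have $\psi'=e\rho_l\psi$. Hence $\psi'\ge e\rho_{j+1}\psi$ almost everywhere on $[0,\tau_j]$.

We show by downward induction that $\|p^{(j)}-v_j\|\le e^jM_j\psi$ on $[0,1]$. If $\theta\ge\tau_j$, then $v_j(\theta)=0$ and $e^j\psi(\theta)\ge1$, so the bound holds. This includes the case $j=K$. If $\theta<\tau_j$, then

$$\|p^{(j)}(\theta)-v_j(\theta)\|\le e^{j+1}M_{j+1}\int_0^\theta\psi\le\frac{e^{j+1}M_{j+1}}{e\rho_{j+1}}\psi(\theta)=e^jM_j\psi(\theta).$$

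Finally, take $j=0$ and use $\psi(1)\le\psi(\tau_N)=e^{-N}$. ■

*Lemma 2:* If $f$ is $M$-regular and $x\in\mathbb B^n$ is fixed, then the estimate (8) satisfies

$$\|\mathbb E\hat f(x)-f(x)\|\le e^{-N},\qquad \mathbb E\|\hat f(x)-f(x)\|^2\le3\Big(\frac{M_1}{\sqrt s}+e^{-N}\Big)^2. \tag{12}$$

*Proof:* Consider the multilinear polynomial

$$P(\pi)=\sum_T\Delta_Tf(x,0)\prod_{j\in T}\pi_j.$$

For $\pi\in[0,1]^n$, this is the mean of $f$ when each $x_j$ is independently kept with probability $\pi_j$ and otherwise replaced by $0$. In particular, $P(\mathbf 1)=f(x)$. The mixed derivative $\partial_TP(\pi)$ is a mean of differences $\Delta_Tf(x,z)$ with $z_T=0$. Its norm is therefore at most $M_{|T|}w_T$, where $w_T=\prod_{j\in T}w_j$. Since $P$ is multilinear and $\sum_jw_j\le1$,

$$\Big\|\frac{d^k}{d\theta^k}\partial_TP(\theta\mathbf 1)\Big\|\le M_{|T|+k}\,w_T,\qquad 0\le\theta\le1. \tag{13}$$

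Put $\xi_j=\mathbf 1_{\{j\in S\}}/q$ and $p_T(\theta)=\theta^{|T|}\partial_TP(\theta\mathbf 1)$. The estimate (8) is $\Lambda$ applied to $\theta\mapsto P(\theta\xi)$. Expanding $P$ around $\theta\mathbf 1$ gives

$$\hat f(x)=\sum_T(\Lambda p_T)\prod_{j\in T}(\xi_j-1). \tag{14}$$

Hence $\mathbb E\hat f(x)=\Lambda p_\emptyset$, and the first bound follows from (13) and Lemma 1.

Let $r=|T|\ge1$. If $r\ge K$, then $\Lambda p_T=0$. If $r<K$ and $k\le K$, Leibniz's rule and (13) give

$$\|p_T^{(k)}\|\le w_T\sum_{l\le\min(r,k)}\binom rlK^lM_{k+r-l}\le w_TM_k(K+\rho_{2K})^r\le w_Ts^{r/2}M_k.$$

Here we used $M_{k+r-l}\le M_k\rho_{2K}^{r-l}$. Also, $\|p_T(1)\|\le w_TM_r\le w_TM_1s^{(r-1)/2}$. Applying Lemma 1 to a multiple of $p_T$, we obtain

$$\|\Lambda p_T\|\le w_Ts^{r/2}\big(M_1/\sqrt s+e^{-N}\big).$$

The products in (14) are orthogonal, and their second moments are at most $(n/s)^{|T|}$. Moreover, $\sum_{|T|=r}w_T^2\le n^{-r}/r!$. The variance of $\hat f(x)$ is thus at most $(e-1)(M_1/\sqrt s+e^{-N})^2$. Adding the squared bias proves (12). ■

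*Remark 1:* The terms of (8) can be very large. The second use of Lemma 1 shows that their fluctuations cancel. In the analytic case, root-mean-square error $\varepsilon$ needs a poll of size $O(\varepsilon^{-2})$, the same order as for an ordinary average.

*Proof of Theorem 1, Part 1:* The proof has four steps.

*Step 1: A reference profile.* The map sending $x\in X$ to the minimizers over $X_i$ of

$$f_{iu}(x)+h(x)h_i(u)/\lambda+\lambda\|u\|^2/2$$

is continuous. By Brouwer's theorem, it has a fixed point $x^\circ$. Put $y^\circ=-h(x^\circ)/\lambda$. Then $x_i^\circ$ minimizes over $X_i$ the $\lambda$-strongly convex function

$$\mathcal L_i(u)=f_{iu}(x^\circ)-y^\circ h_i(u)+\lambda\|u\|^2/2.$$

Average the inequalities $(F_i(x^\circ)+\lambda x_i^\circ-y^\circ c_i)^T(u_i-x_i^\circ)\ge0$ over $i$, for a profile $u\in X$ with $h(u)=0$. This gives $h(x^\circ)^2/\lambda\le2(1+\lambda)\le4$. Thus $|h(x^\circ)|\le\varepsilon/4$ and $|y^\circ|\le16/\varepsilon$. Since $r_i(x^\circ,y^\circ)\le\lambda/2$, we have $R(x^\circ,y^\circ)\le\varepsilon/3$.

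*Step 2: Accuracy of a survey.* Fix a scalar $M$-regular function and a profile. By (12), the mean-square error of (8) is at most $\delta^2/64$. The expected sum of the absolute values of its terms is at most $\sum_{k<K}M_k/k!\le e^{\sqrt s}$. By Markov's inequality, each of the following has probability at most $1/16$: the error exceeds $\delta/2$, the poll exceeds $16s$ members, or a term is clipped.

Rounding adds at most $\delta/2$ to the error. A finite poll is therefore accurate to $\delta$ with probability above $3/4$. By Hoeffding's inequality, a survey of length $L$ is accurate to $\delta$ with probability at least $1-e^{-L/8}$.

*Step 3: Some candidate is good.* Take $\sigma=[x^\circ]_{U_1}$ and $y\in\mathcal Y$ with $|y-y^\circ|\le\delta$. The profile $[x^\circ]$ does not depend on the survey. Hence, with probability at least $1-\delta$, all $|Z|$ estimates of a given player at this profile are accurate to $\delta$. By Markov's inequality, with probability at least $0.9$ this holds for all but $10\delta n$ players.

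For such a player and any $u\in X_i$, the objective in (10) at $[u]$ differs from $\mathcal L_i(u)$ by $O(\delta/\varepsilon)$. Strong convexity gives $\|x_i-x_i^\circ\|^2=O(\delta/\varepsilon^3)$. The remaining players contribute at most $40\delta$ to $\|x-x^\circ\|_n^2$. By (5),

$$R(x,y)\le\varepsilon/3+O(\delta^{1/2}\varepsilon^{-5/2})\le\varepsilon/2$$

when $c$ is small.

*Step 4: All scores are accurate.* Condition on the first survey, which fixes all candidate profiles. With probability at least $1-\delta$, all $W|Z|$ second-survey estimates of a given player are accurate to $\delta$. In that event, $|\tilde r_i-r_i(x,y)|=O(\delta/\varepsilon)$ for every candidate. With probability at least $0.9$, at most $10\delta n$ players are exceptions. Since $r_i$ and $\tilde r_i$ lie in $[0,2+32/\varepsilon]$, their averages over all players then differ by $O(\delta/\varepsilon)$. Also, $|\tilde h_i(z_i)-h_i(x_i)|\le2\delta$.

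Now condition on both surveys. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the two sample means in every score are within $\varepsilon/16$ of the corresponding averages over all players. Every score is then within $\varepsilon/4$ of $R(x,y)$. Together with Step 3, this shows that the selected candidate has $R\le\varepsilon$ with probability at least $0.7$.

It remains to count bits. The quantities $|Z|$, $\ln W$, $L_1$, $L_2$, $L_3$, and $|U_2|$ are all at most $s^{O(1)}$. A table has at most $(L_1+L_2)(16s+1)^K|Z|^K$ terms, each of $O(\sqrt s+K\ln s)$ bits. So $b(\varepsilon)=s^{O(K)}$. In the analytic case, both $K$ and $\ln s$ are $O(\ln(2/\varepsilon))$. ■

*Proof of Theorem 2:* Let $\mathbb E_t$ denote expectation given the rounds before $t$. By (3), (12), and the independence of the poll memberships,

$$\begin{gathered}\|\mathbb E_t\hat F_i^t-F_i(x^t)\|\le(1+M_1)/t,\qquad |\mathbb E_t\hat h^t-h(x^t)|\le1/t,\\ \mathbb E_t\|\hat F_i^t\|^2+\mathbb E_t|\hat h^t|^2\le C_1.\end{gathered} \tag{15}$$

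Here and below, $C_1$ and $C_2$ depend only on $M_1$. Put $e_t=\|x^t-x^*\|_n\le2$ and $u_t=y^t-y^*$. Assumption 4 gives

$$\frac1n\sum_i(F_i(x^t)-c_iy^t)^T(x_i^t-x_i^*)\ge\mu e_t^2-u_th(x^t).$$

Consider the Lyapunov function $V_t=1+|y^*|^2+e_t^2+u_t^2$. Expand the squares in (9), using that projections are nonexpansive. The terms $\pm2\alpha_tu_th(x^t)$ cancel. From (15) and $2\alpha_t/t\le\alpha_t^2+t^{-2}$,

$$\mathbb E_tV_{t+1}\le\big(1+C_2(\alpha_t^2+t^{-2})\big)V_t-2\mu\alpha_te_t^2. \tag{16}$$

Therefore

$$2\mu\sum_t\alpha_t\mathbb Ee_t^2\le V_1\exp\Big(C_2\sum_t(\alpha_t^2+t^{-2})\Big).$$

Since $V_1\le5+2|y^*|^2$, Jensen's inequality proves (11).

By (16) and the Robbins–Siegmund theorem [22], almost surely $V_t$ converges and $\sum_t\alpha_te_t^2<\infty$. In particular, $\liminf e_t=0$. By (15), the series $\sum_t\alpha_t(\hat h^t-h(x^t))$ is an $L^2$-bounded martingale plus an absolutely convergent series. It too converges almost surely.

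Suppose that $\limsup e_t>2a>0$ on such a sample path. There are then arbitrarily late times $t_1<t_2$ with $e_{t_1}<a$, $e_{t_2}>2a$, and $e_t\ge a$ in between. Since $|h(x^t)|\le e_t$,

$$\sum_{t_1\le t<t_2}\alpha_t|h(x^t)|\le a\alpha_{t_1}+a^{-1}\sum_{t>t_1}\alpha_te_t^2\to0.$$

Thus $u_{t_2}-u_{t_1}\to0$. As $u_t$ is bounded, $V_{t_2}-V_{t_1}\ge3a^2-o(1)$, which contradicts the convergence of $V_t$. So $x^t\to x^*$. The bit count follows from $\mathbb E|S|\le s_{N_t}$. ■

*Remark 2:* In the analytic case, take $\alpha_t=1/(\sqrt t\ln(t+1))$. For fixed $\mu$ and $Y\ge|y^*|$, the bound (11) is $O(\ln(t+1)/\sqrt t)$. Mean-square error $\varepsilon$ then costs $O(\varepsilon^{-2}\ln^5(2/\varepsilon))$ bits per link in expectation, for every $n$.

*Remark 3:* The common random string can be dropped at a cost factor $O(\ln n)$, because the root can draw the polls and announce their members.

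We now suppose that (1) fails and construct the hard games. Take $m=1$, $X_i=[-1,1]$, and $h_i=0$. For $m>1$, the same games are played on the first coordinate axis.

Put $\eta=10^{-4}$ and $\nu=\lfloor n/3\rfloor$, with $n\ge8$ so that $\nu\ge n/4$. Choose disjoint groups $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of $\nu$ players. By Hoeffding's inequality and a union bound, there are words $b^\sigma\in\{-1,1\}^\nu$, $\sigma\in\Sigma$, such that

$$|\Sigma|=\lfloor e^{\eta^4\nu/16}\rfloor,\qquad |\langle b^\sigma,b^{\sigma'}\rangle|\le\eta^2\nu/2\quad(\sigma\ne\sigma').$$

Define $a_{l\sigma}(x)=\langle b^\sigma,x_{\mathcal V_l}\rangle/\nu$. A *reading* $\hat a$ of $x$ is formed by adding noise from $[-\eta,\eta]$ to each $a_{l\sigma}(x)$ and replacing every result below $2\eta$ by zero. The next lemma turns any bounded rule for readings into an admissible coupling.

*Lemma 3:* If (1) fails, there are a noise distribution and a constant $D\ge1$, both depending only on $M$, with the following property. Let the noises be independent, and let $\Phi$ be any measurable function with values in $[-1,1]$. Then all partial derivatives of order $k$ of $f(x)=\mathbb E\Phi(\hat a)$ are bounded on $[-1,1]^n$ by $DM_kn^{-k}$. In particular, $f/D$ is $M$-regular.

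*Proof:* Suppose that $k$ symbols have $a_{l\sigma}(x)\ge\eta$ in one group. Applying the Cauchy–Schwarz inequality to the sum of their words gives $(k\eta)^2\le k+k^2\eta^2/2$. Thus at most $Q=6/\eta^2$ coordinates of $a(x)$ are at least $\eta$. Near $a(x)$, every other coordinate is read as zero whatever the noise.

We use the classical infinite convolution [14, Sec. 1.3]. Put $\ell_k=\min\{4Q/\rho_k,\ell\}$. Because $\sum_k1/\rho_k<\infty$, we can choose $\ell>0$ with $\sum_k\ell_k\le\eta$. Let the noise be a sum of independent variables uniform on $[-\ell_k,\ell_k]$, and let $\phi$ be its density. Differentiating each of the first $k$ factors once gives

$$\|\phi^{(k)}\|_{L^1}\le(\ell_1\cdots\ell_k)^{-1}\le DM_k(4Q)^{-k}.$$

A finite $D$ exists since $\ell_k=4Q/\rho_k$ for all large $k$.

The sequence $1/\ell_k$ is nondecreasing. Hence every derivative of total order $k$ of $\mathbb E\Phi(\hat a)$ with respect to $a$ is also bounded by $(\ell_1\cdots\ell_k)^{-1}$. At most $Q$ coordinates contribute, so the chain rule multiplies this bound by at most $(Q/\nu)^k\le(4Q/n)^k$. ■

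*Lemma 4 ([21, Lemmas 3 and 4]):* There are a finite set $\mathcal A$, a function $g:\mathcal A^2\to\{0,1\}$, and rooted bounded-degree digraphs $H$ on $N_H$ vertices with the following property. Alice holds a symbol $A_e\in\mathcal A$ and Bob a symbol $B_e\in\mathcal A$ for each edge $e$. Let $G$ be the spanning subgraph of edges with $g(A_e,B_e)=1$. Call the root *defective* if its in-degree and out-degree in $G$ are not $(0,1)$. Call any other vertex defective if they are not $(1,1)$. A randomized protocol that finds a defective vertex with probability $2/3$ needs $N_H/(\ln N_H)^{O(1)}$ bits.

A defective root is detected with $O(1)$ bits, so assume that the root is not defective. Subdivide every edge of $H$ into 20 edges controlled by the same two symbols. All cycles now have length at least 20. A defective vertex incident to an edge of $G$ is still an original defective vertex.

Assign a vertex, called the *label*, to each nonnegative vector $\hat a$ indexed by the vertices. Let $\hat m$ be the maximum of $\hat a_u+\hat a_v$ over the edges $(u,v)$ of $G$. If $\hat m<0.8$, the label is the root. Otherwise, *select* a maximizing edge $(u,v)$ and walk

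$$\lfloor\hat a_v+30(\hat m-0.9)\rfloor$$

steps along $G$ from $u$. A negative number means walking backward. The walk stops early if the next edge is absent or not unique. Its endpoint is the label.

*Lemma 5:* Let $z$ be a probability vector on the vertices. Suppose that every vertex in its support is the label of a nonnegative vector $\hat a$ with $\|\hat a-z\|_\infty\le0.001$. Then some edge $(u,v)$ of $G$ has $z_u+z_v\ge0.798$ and lies within undirected distance 8 in $G$ of a defective vertex.

*Proof:* Consider only such vectors $\hat a$, and call $z_u+z_v$ the mass of $(u,v)$. Let $e^*$ be an edge of largest mass $m^*$. Then $|\hat m-m^*|\le0.002$. If no vector selected an edge, $z$ would be concentrated at the root. This would give $m^*=1$ and force a selection. So some edge is selected. Every selected edge has mass at least $0.798$, and therefore meets $e^*$ and every other selected edge.

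Suppose that no vertex within distance 8 of $e^*$ is defective. This part of $G$ is a directed path, which may start at the root. Number its vertices consecutively so that $e^*=(0,1)$. A selected edge is $(k,k+1)$ with $k\in\{-1,0,1\}$. Put

$$p=k+\hat a_{k+1}+30(\hat m-0.9).$$

The label is $\lfloor p\rfloor$, or the root if the path starts after that position.

If $m^*<0.81$, then $p<2.001-2.64<0$. Every label is thus the root or has a negative number. Since $e^*$ has positive mass, vertex $0$ must be the root. No vertex then has a negative number, so all labels equal the root and $m^*=1$. This is a contradiction.

If $m^*\ge0.81$, every vector selects an edge. If both $(k,k+1)$ and $(k+1,k+2)$ are selected, then $z_{k+2}\le0.202$ and $z_{k+1}\ge0.596$. Hence $0\le1+z_{k+2}-z_{k+1}\le0.606$. Any two values of $p$ therefore differ by at most $0.606+0.002+0.12<1$. All labels lie on one edge, so $m^*=1$ and $p\ge k+\hat a_{k+1}+2.94$.

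For $k\ge0$, this gives $p>2$. For $k=-1$, we have $z_{-1}=0$, so $\hat a_0\ge0.797$ and again $p>2$. No label lies on $e^*$, which contradicts $m^*=1$. ■

*Proof of Theorem 1, Part 2:* We prove the two lower bounds and then the upper bounds.

*Step 1: Strongly monotone games.* Draw $v\in\Sigma$ uniformly. Independently, draw uniform signs $\chi_{i\sigma}$ for all $i\in\mathcal V_2$ and $\sigma\in\Sigma$. Let $\Phi_i(\hat a)=\chi_{i\sigma}$ if $\sigma$ is the unique symbol with $\hat a_{1\sigma}\ge1/2$, and let $\Phi_i=0$ if there is no such unique symbol. Let $f_i$ be given by Lemma 3, and put $c_0=1/(2D(1+M_1))$. Define

$$J_i(x)=\tfrac14(x_i-\zeta_i(x))^2,$$

where $\zeta_{\mathcal V_1}=b^v$, $\zeta_i=c_0f_i$ on $\mathcal V_2$, and $\zeta_i=0$ elsewhere.

No $\zeta_i$ depends on $x_i$, and Assumptions 1 and 2 hold. By (3), $|\zeta_i(x)-\zeta_i(x')|\le\|x-x'\|_n/2$. Thus Assumption 4 holds with modulus $1/4$ and $y^*=0$. The cross-Lipschitz constant is at most $1/(4\sqrt n)$, which is below the bound $2\sqrt{(1/4)/n}$ of [1]. Clipping the opponents' actions to $[-1,1]$ extends the costs to the whole space, as [1] requires.

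At an $\varepsilon$-GNE, the mean of $(x_i-\zeta_i)^2$ over any group is at most $16\varepsilon$. Take $16\varepsilon\le\min\{\eta^2,c_0^2/10\}$. Then every reading has $\hat a_{1v}\ge1-2\eta$ and $\hat a_{1\sigma}\le3\eta$ for $\sigma\ne v$. So $\zeta_i=c_0\chi_{iv}$ on $\mathcal V_2$, and at least nine tenths of these players output an action of sign $\chi_{iv}$. Averaged over $i\in\mathcal V_2$, the probability that $i$ stops with this sign is at least $0.6$.

Fix $i\in\mathcal V_2$, and condition on the random string and on the other players' signs. Put $L=\lfloor\frac12\log_2|\Sigma|\rfloor$. The behavior of player $i$ through its first $L$ sends and receives is described by a binary tree with at most $2^{L+1}$ nodes. Each node records a send, a wait, a stop with a sign, or a cutoff. The tree is determined by $(\chi_{i\sigma})_\sigma$, and there are at most $\Pi=(3n)^{2^{L+1}}$ possible trees.

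Run the protocol with a fixed tree $\pi$ in place of player $i$. Let $o_\pi(v)$ be the resulting sign, with $+1$ as the default. This function does not involve player $i$'s signs. The maximal inequality for sums of independent signs gives

$$\mathbb E\max_\pi\frac1{|\Sigma|}\sum_{\sigma}\chi_{i\sigma}o_\pi(\sigma)\le\sqrt{\frac{2\ln\Pi}{|\Sigma|}}=o(1).$$

Hence player $i$ stops with the correct sign after at most $L$ sends and receives with probability at most $1/2+o(1)$. On average over $\mathcal V_2$, a player therefore completes more than $L$ of them with probability at least $0.1-o(1)$. Each bit is sent once and received at most once. The expected total is at least $(0.1-o(1))\nu L/2=\Omega(n^2)$ bits.

*Step 2: General games.* Take an instance of Lemma 4. Let $A[v]$ and $B[v]$ list the two parties' symbols on the edges within undirected distance 10 of $v$ in the subdivided graph $H$. There are $O(N_H)$ vertices and $O(N_H)$ possible pairs of a vertex and a list. We can thus choose $N_H=2^{\Omega(n)}$ and identify all of them with distinct symbols of $\Sigma$. Define a rule $\Phi$ with values in $[-1,1]^n$ as follows.

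1) On $\mathcal V_2$, return $\frac13\sum b^{(v,A[v])}$, summed over the vertices with $\hat a_{1v}\ge0.3$. If there are more than three such vertices, return zero.
2) On $\mathcal V_3$, do the same with $B[v]$.
3) On $\mathcal V_1$, consider each vertex $v$ with $\hat a_{1v}\ge0.4$. In each of groups 2 and 3, find the unique pair $(v,\cdot)$ whose reading is at least $1/6$. Compute the label of $(\hat a_{1v})_v$ in the subgraph that these lists reveal, and return the word of that label. If the lists are missing, ambiguous, or inconsistent, or reveal no edge, use the root as the label.
4) For the remaining players, return zero.

Put $f(x)=\mathbb E\Phi(\hat a)$ and $J_i(x)=(x_i-f_i(0,x_{-i}))^2/(4D)$. Assumptions 1 and 2 hold by Lemma 3. Alice knows the costs outside $\mathcal V_3$, and Bob knows those in $\mathcal V_3$. At an $\varepsilon$-GNE, we have $\|x-f(x)\|_n\le2\sqrt{D\varepsilon}+DM_1/n$. So for small $\varepsilon$ and large $n$,

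$$\|x-f(x)\|_n\le\eta/2. \tag{17}$$

By construction, $f(x)_{\mathcal V_l}=\sum_\sigma z_{l\sigma}b^\sigma$ with nonnegative weights of total at most one. The vector $z_1$ is the distribution of the label. By (17) and the near-orthogonality of the words, $|a_{l\sigma}(x)-z_{l\sigma}|\le2\eta$. Every reading therefore satisfies $|\hat a_{l\sigma}-z_{l\sigma}|\le5\eta<0.001$.

It follows that at most three vertices have $\hat a_{1v}\ge0.3$. If $\hat a_{1v}\ge0.4$ for one reading, then $\hat a_{1v}\ge0.3$ for all readings. In that case the true pairs $(v,A[v])$ and $(v,B[v])$ have weight $1/3$ in their groups, and the other pairs $(v,\cdot)$ have weight zero. So rule 3 decodes the true lists.

An edge with $\hat a_{1u}+\hat a_{1v}\ge0.8$ has an endpoint with reading at least $0.4$, and the walk has at most four steps. Rule 3 therefore computes the same label as in $G$, and Lemma 5 applies to $z_1$. A defective vertex incident to an edge of $G$ lies within distance 9 of a vertex $v$ with $a_{1v}(x)\ge0.35$.

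Alice and Bob can simulate the protocol by adding $O(\ln n)$ address bits to each bit that passes between their players. They abort after six times the worst-case expected total number of bits, which leaves success probability at least $1/2$. Alice then names the $O(1)$ vertices with $a_{1v}(x)\ge0.35$. The two exchange their lists for these vertices and look for an original defective vertex. Two independent runs succeed with probability at least $3/4$. Lemma 4 now gives $\mathcal C(\mathcal G,\varepsilon)\ge2^{\Omega(n)}$.

*Step 3: Upper bounds.* For strongly monotone games, run (9) with every player broadcasting. Let $\hat F_i^t$ be the exact value of $F_i(x_i^t,\cdot)$ at the rounded profile, and let $\hat h^t$ be the mean of the rounded values $h_j$. The bounds (15) hold without (1), and so does (11). By (5) and Markov's inequality, $\bar x^t$ is an $\varepsilon$-GNE with probability $2/3$ after a number of rounds independent of $n$. The cost is $O(n)$.

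For general games, use the grids of Algorithm 2. Every player broadcasts $Z_i$, $\tilde h_i$, and all values $f_{iu}(z)$ for $(u,z)\in Z^{n+1}$, rounded to precision $\delta$. All players can then evaluate $R$ to within $O(\delta/\varepsilon)$ for each element of $\prod_iZ_i\times\mathcal Y$, and they choose the same minimizer. The reference pair $(x^\circ,y^\circ)$ exists without (1). By (5), the resulting profile is an $\varepsilon$-GNE. The cost is $2^{O(n)}$. ■

## IV. Examples

*Example 1 (power control):* Transmitter $i$ chooses a power $x_i\in[0,1]$, subject to a common budget $\sum_ix_i=d\in[0,n]$. Its cost is

$$J_i(x)=\pi_ix_i-\mathbb E\ln\Big(1+\frac{x_i}{3+I_i}\Big),\qquad I_i=\frac1n\sum_{j\ne i}g_{ij}x_j.$$

The price $\pi_i\in[0,1]$ and the joint distribution of the fading gains $g_{ij}\in[0,1]$ are arbitrary and private. In general, this game is dense and has no low-dimensional common aggregate.

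We have $F_i=\pi_i-\mathbb E(3+x_i+I_i)^{-1}$, whose mixed derivatives in $k$ opponents are bounded by $k!\,n^{-k}$ on $[-1,1]^n$. By Theorem 1, an $\varepsilon$-GNE is found with $\exp(O(\ln^2(2/\varepsilon)))$ bits per link, for any number of transmitters.

*Example 2 (the scaling of $\gamma$ is needed):* Consider a quadratic game with $F_i=\sum_jA_{ij}x_j+b_i$, $\|F_i\|\le1$, and cross-Lipschitz constant $\gamma$. Then $\sum_{j\ne i}\|A_{ij}\|^2\le m\gamma^2$, and all higher mixed differences vanish. The analytic case thus covers all such games with $\gamma\sqrt n$ bounded.

This restriction cannot be removed. Place $n=3\nu$ players on a path. Divide the first and last thirds into $k$ equal blocks each, and let $J_i=(x_i-\zeta_i)^2/4$. In the $l$th block of the first third, $\zeta_i$ is a random sign $\chi_l$. In the $l$th block of the last third, it is half the mean action of the corresponding first block. In the middle third, it is zero.

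This game is quadratic, with $\mu=1/4$ and $\gamma=\frac14\sqrt{k/\nu}$. For small fixed $\varepsilon$, the outputs of the last third determine nine tenths of the signs. A given output does so for only a $2^{-\Omega(k)}$ fraction of the sign vectors. Hence, for large $k$, each middle link carries $\Omega(k)$ bits in expectation. The cost is $\Omega(\gamma^2n)$.

*Example 3 (two-action games):* The exponential bound extends to the finite games of [12], [13] at $\lambda=1/n$. Take $M_k=(k!)^2$, and take the functions $f_i$ from Step 2 of the proof of Part 2, with $n_0$ players. Replace player $i$ by $k$ players $(i,l)$ with actions $\pm1$, and let $\bar x_i$ be their average action. For action $u$, player $(i,l)$ receives

$$\tfrac12+c_1u\big(f_i(0,\bar x_{-i})-\vartheta_l\big),\qquad \vartheta_l=-1+(2l-1)/k.$$

For a small constant $c_1$, the payoffs lie in $[0,1]$, and one opponent changes them by at most $1/n$, where $n=kn_0$.

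Let $x$ be the mean of $\bar x$ at a mixed $\varepsilon$-Nash equilibrium. Expanding to second order in one coordinate at a time and using Lemma 3 gives

$$\varphi_i:=\mathbb Ef_i(0,\bar x_{-i})=f_i(x)+O(1/n_0).$$

For all but at most two values of $l$, we have $|\varphi_i-\vartheta_l|\ge1/k$. The mean action of player $(i,l)$ is then within $k\varepsilon/c_1$ of the sign of $\varphi_i-\vartheta_l$. Averaging over $l$ gives

$$|x_i-f_i(x)|=O(1/k+k\varepsilon+1/n_0).$$

So (17) holds for a large constant $k$, a small constant $\varepsilon$, and large $n_0$. The same reduction shows that finding such an equilibrium takes $2^{\Omega(n)}$ bits.

## V. Conclusion

For weakly coupled convex games, the communication per player needed for every fixed average error is independent of the number of players exactly when the coupling class is quasi-analytic. In that case, a small poll does the work of a common aggregate. Otherwise, small errors cost linearly many bits per player under strong monotonicity and exponentially many without it.

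The constants obtained here are large, and Algorithm 2 relies on an exhaustive local search. The optimal dependence on $\varepsilon$ remains open, as does the design of a polling rule that needs no prior knowledge of $(M_k)$.

## References

[1] K. Lu, G. Jing, and L. Wang, "Distributed algorithms for searching generalized Nash equilibrium of noncooperative games," *IEEE Trans. Cybern.*, 2019, doi: 10.1109/TCYB.2018.2828118.

[2] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking: A gossip-based algorithm," *Automatica*, vol. 72, pp. 209–216, 2016.

[3] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[4] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," arXiv:1808.04465.

[5] M. Bianchi, G. Belgioioso, and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," arXiv:2003.09335.

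[6] S. Liang, P. Yi, and Y. Hong, "Distributed Nash equilibrium seeking for aggregative games with coupled constraints," *Automatica*, vol. 85, pp. 179–185, 2017.

[7] F. Salehisadaghiani and L. Pavel, "A distributed Nash equilibrium seeking in networked graphical games," arXiv:1703.09765.

[8] M. Kearns and Y. Mansour, "Efficient Nash computation in large population games with bounded influence," in *Proc. UAI*, 2002.

[9] C. Daskalakis and C. Papadimitriou, "Computing equilibria in anonymous games," in *Proc. FOCS*, 2007.

[10] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022.

[11] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," arXiv:1608.06580.

[12] P. W. Goldberg and M. J. Katzman, "Lower bounds for the query complexity of equilibria in Lipschitz games," arXiv:2107.03898.

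[13] P. W. Goldberg, F. J. Marmolejo-Cossío, and Z. S. Wu, "Logarithmic query complexity for approximate Nash computation in large games," arXiv:1610.08906.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin, Germany: Springer, 1983.

[15] T. Bang, "The theory of metric spaces applied to infinitely differentiable functions," *Math. Scand.*, vol. 1, pp. 137–152, 1953.

[16] S. Aaronson and A. Ambainis, "Forrelation: A problem that optimally separates quantum from classical computing," in *Proc. STOC*, 2015.

[17] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, vol. 58, pp. 193–210, 1999.

[18] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, pp. 653–750, 1998.

[19] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, pp. 21–49, 1999.

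[20] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, pp. 379–416, 1989.

[21] M. Göös and A. Rubinstein, "Near-optimal communication lower bounds for approximate Nash equilibria," arXiv:1805.06387.

[22] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York, NY, USA: Academic, 1971, pp. 233–257.
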